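\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\bar x}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\df}{def}

\begin{document}

\begin{center}
{\Large\bf Finite-Range Coulomb Gas Models:\\ Universality of Spacing Statistics for Arbitrary Range}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a finite-range Coulomb gas (FRCG) model, each of $N$ ordered levels repels its $d$ neighbors on either side. Pandey, Kumar and Puri argued that the fluctuations are independent of the binding potential for fixed $d$, and expected classical random matrix statistics for $d$ of order $N$. We prove, for every $\beta>0$, that the locally unfolded, label-averaged spacing statistics of linear and circular FRCG models have a limit which depends only on $\beta$ and on $\lim d$. The limit is classical if and only if $d\to\infty$, however slowly. The potential may be any convex confining function on the line. It may also be $c_NU$, where $c_N$ is of order between $d$ and $N$, and $U$ is any $C^1$ function which is periodic or grows faster than the logarithm. For the limiting spacing sequences, we obtain the large-$d$ crossover of the spacing variance from logarithmic to linear growth.
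\end{abstract}

\section{Introduction}
\label{s1}

The classical random matrix ensembles describe the spectral fluctuations of many complex quantum systems \cite{mehta}. Their eigenvalues form a gas with logarithmic repulsion between all pairs \cite{dyson}. The local statistics of this gas are insensitive to the binding potential. Under regularity assumptions on the potential and the level density, this universality is now a theorem for general values of the Dyson parameter $\beta$ \cite{bey,ey,ls,ehl}.

Intermediate statistics arise when a level interacts only with its $d$ nearest neighbors on either side. These are the short-range plasma models of Bogomolny, Gerland and Schmit (BGS) \cite{bgs}, or the \textit{finite-range Coulomb gas} (FRCG) models of Pandey, Kumar and Puri (PKP) \cite{pkp17,I,II}. The central claim of PKP \cite[Sec.~7]{I} has two parts. For fixed $d$, each pair $(d,\beta)$ defines a universality class, common to all potentials on the line and on the circle. For $d$ of order $N$, the classical universality class applies. The first part is derived by a formal change of variables. The second rests on a physical argument and on simulations. The derivation does not cover $1\ll d\ll N$.

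In this paper, we prove a single universality theorem for all ranges $d\ge1$ and all $\beta>0$. It concerns locally unfolded spacings, averaged over a growing window of labels. The potential only has to be asymptotically convex on the scale of a few spacings. This allows double wells, multi-band densities and critical points. The theorem shows that classical statistics set in exactly when $d\to\infty$. We also describe how the universality classes approach the classical one on long scales, by computing the spacing variance for large $d$.

The plan of the paper is the following. In Sec.~\ref{s2}, we define the models and state the results. In Sec.~\ref{s3}, we derive variance bounds for the homogeneous gas. In Secs.~\ref{s4} and \ref{s5}, we study a block of levels in the field of all the others. In Sec.~\ref{s6}, we deduce universality for linear and circular ensembles. In Secs.~\ref{s7} and \ref{s8}, we compute the power spectrum and the variance of the spacings. Sec.~\ref{s9} contains a summary and a comparison with earlier work.

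\section{FRCG Models and Main Results}
\label{s2}

\subsection{Linear and Circular Ensembles}

Fix $\beta>0$ and let $1\le d<N$. The \textit{linear ensemble} has joint probability density (jpd) proportional to $e^{-\beta W}$ on $x_1<\dots<x_N$, where
\begin{equation}\label{W}
W=-{\sum_{j<k}}'\log(x_k-x_j)+\sum_jV(x_j).
\end{equation}
The prime restricts the sum to $k-j\le d$. The potential $V$ is continuous, and such that the jpd can be normalized.

In the \textit{circular ensemble}, $0\le x_1<\dots<x_N<2\pi$ are angles, $x_{j+N}=x_j+2\pi$, and $V$ is periodic. The logarithm is replaced by $\log|\sin((x_k-x_j)/2)|$. The sum runs once over each pair whose labels are at cyclic distance at most $d$. For $V=0$ and $d\ge\lfloor N/2\rfloor$, this is Dyson's circular ensemble.

We unfold $n$ consecutive spacings by their own mean:
\begin{equation}
\tau_j=\frac{n}{x_{j+n}-x_j}\,\big(x_{j+1}-x_j,\ \dots,\ x_{j+n}-x_{j+n-1}\big).
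\end{equation}
For a sequence of spacings $(s_j)$, we similarly write $\tau=n(s_1,\dots,s_n)/(s_1+\dots+s_n)$.

\subsection{Universality}

Let $V=V_N$ and $d=d_N$ depend on $N$. Let $\mathcal J_N\subset\{1,\dots,N-n\}$ be a window of $m_N\to\infty$ consecutive labels. The \textit{convexity defect} $\df(V,[a,b])$ is the uniform distance on $[a,b]$ from $V$ to the set of convex $C^1$ functions. Our hypothesis is that, for each fixed $M$ and for $j$ uniform in $\mathcal J_N\cap[1,N-M]$,
\begin{equation}\label{C}
\df\big(V_N,[x_j,x_{j+M}]\big)\longrightarrow0\quad\text{in probability}.
\end{equation}

\begin{theorem}\label{T1}
For each $\beta>0$, there are stationary laws $\mu_d$, $d\in\{1,2,\dots,\infty\}$, of positive sequences with mean one, with the following property. Consider linear or circular ensembles which satisfy Eq.~\eqref{C}, with $d_N\to d$. Then, for every $n$ and every continuous $F$ on $\mathbb R^n$,
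\begin{equation}\label{univ}
\frac1{m_N}\sum_{j\in\mathcal J_N}F(\tau_j)\longrightarrow\E_{\mu_d}F(\tau)\quad\text{in probability}.
\end{equation}
The law $\mu_\infty$ is the limiting spacing law of Dyson's circular ensemble. Any two values of $d$ give different limits for some $n$ and $F$. In particular, under Eq.~\eqref{C}, the classical limit holds for all $n$ and $F$ if and only if $d_N\to\infty$.
\end{theorem}

\begin{corollary}\label{Cor}
Let $c,C>0$ be constants. Eq.~\eqref{C}, and hence Theorem~\ref{T1}, holds in the following cases.\\
(a) Linear ensembles with arbitrary convex $V_N$, and any window with $m_N\to\infty$.\\
(b) Linear ensembles with $V_N=c_NU$, where $U\in C^1$, $U(x)/\log|x|\to\infty$ as $|x|\to\infty$, $c\,d_N\le c_N\le CN$, and $m_N\ge cN$.\\
(c) Circular ensembles with $V_N=c_NU$, where $U\in C^1$, $|c_N|\le CN$, and $m_N\ge cN$.
\end{corollary}

We add three remarks.\\
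1) Cases (b) and (c) include the harmonic, quartic and cosine potentials of \cite{I}, at all values of their shape parameters.\\
2) Under $\mu_d$, the mean of $n$ spacings tends to $1$ in probability. Letting $n\to\infty$ after $N\to\infty$ in Eq.~\eqref{univ} therefore gives the spacing distributions of $\mu_d$ itself.\\
3) The law $\mu_\infty$ is the spacing law of the Sine$_\beta$ process \cite{ks,vv,nakano}.

\subsection{Spacing Variance}

Following \cite{I}, we write $\sigma_d^2(n-1)=\Var_{\mu_d}(s_1+\dots+s_n)$. Define
\begin{equation}
\kappa(z)=\int_0^1\frac{\sin^2(zu/2)}{(zu/2)^2}\,\dd u,\qquad
\psi(z)=\frac2{z^2}\Big(\frac1{\kappa(z)}-1-\frac z\pi\Big),
\end{equation}
and, with $\gamma_E$ the Euler constant,
\begin{equation}
\Psi(t)=\frac1\pi\int_0^\infty(1-\cos tz)\psi(z)\,\dd z,\qquad
\Psi_0=-\frac{2\gamma_E}{\pi^2}+\frac1\pi\int_0^\infty\Big(\psi(z)+\frac{2\,\mathbf 1_{z<1}}{\pi z}\Big)\dd z .
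\end{equation}

\begin{theorem}\label{T2}
For every $\beta>0$ and finite $d$, the limits
\[
\gamma(\beta,d)=\lim_{n\to\infty}\Big[\sigma_d^2(n-1)-\frac n{\beta d+1}\Big],\qquad
v_\beta=\lim_{n\to\infty}\Big[\sigma^2_\infty(n-1)-\frac{2\log n}{\beta\pi^2}\Big]
\]
exist. As $d\to\infty$, uniformly in $n\ge1$,
\begin{equation}\label{cross}
\sigma_d^2(n-1)=\sigma_\infty^2(n-1)+\frac n{\beta d+1}+\frac1\beta\,\Psi\Big(\frac nd\Big)+o(1).
\end{equation}
Consequently,
\begin{equation}\label{gamma}
\gamma(\beta,d)=\frac2{\beta\pi^2}\log d+v_\beta+\frac{\Psi_0}\beta+o(1).
\end{equation}
\end{theorem}

Except in the proof of Corollary~\ref{Cor}, the constants $c,C$ below depend only on $\beta$ and on their subscripts. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

\section{Variance Bounds: Homogeneous Gas}
\label{s3}

We will use three standard facts about a density proportional to $e^{-H}$, with $H$ convex on a convex domain.\\
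1) If $H$ is smooth and $\nabla^2H>0$, then $\Var f\le\E|\dd f|_*^2$, where $|\cdot|_*$ is the norm dual to $\nabla^2H$ (Brascamp--Lieb \cite{bl}).\\
2) An affine function $A$ has a log-concave law, and $\|A\|_p\le C_p\|A\|_1$ \cite{borell}.\\
3) Such a variable satisfies $\mathbb P(A\ge\E A)\ge1/e$ \cite{lv}. If $A>0$ and $\E A=1$, log-concavity of the tail then gives $\mathbb P(A<\epsilon)\le1-e^{-\epsilon}\le\epsilon$ for $\epsilon\le1$.

For a positive $N$-periodic sequence $s$, put
\begin{equation}
A_{jl}=\frac{s_j+\dots+s_{j+l-1}}l,\qquad \phi(t)=t-1-\log t\ge0,\qquad \Phi_l=\sum_{j=1}^N\phi(A_{jl}).
\end{equation}
For $1\le d\le N/2$ and $0\le\vartheta\le1$, let $\mu_{N,d+\vartheta}$ be the law on the simplex $\sum s_j=N$ given by
\begin{equation}
Z_{N,d+\vartheta}^{-1}\,e^{-H}\,\dd s_1\cdots\dd s_{N-1},\qquad H=\beta(\Phi_1+\dots+\Phi_d+\vartheta\Phi_{d+1}).
\end{equation}
On the simplex, $\Phi_l=-\sum_j\log A_{jl}$. Thus $\vartheta=0$ gives the spacing jpd of \cite[Sec.~7]{I}, and $\vartheta>0$ gives the fractional range of \cite{II}. The law is log-concave and shift invariant, so $\E s_j=1$ and $\|A_{jl}\|_p\le C_p$.

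Let $q\in(2\pi/N)\mathbb Z\cap(-\pi,\pi]$ and $\hat z(q)=\sum_jz_je^{-iqj}$. Define
\begin{equation}\label{kap}
D_l(q)=\frac{\sin(lq/2)}{l\sin(q/2)},\qquad \kappa_d(q)=\sum_{l\le d}D_l(q)^2\ \ge\ c\min(d,1/|q|).
\end{equation}
The lower bound holds because $D_l\ge2/\pi$ for $l|q|\le\pi$.

\begin{lemma}\label{L1}
The following hold under $\mu_{N,d+\vartheta}$, for $1\le p<\infty$.\\
(a) For deterministic $z$,
\[
\Big\|\sum_jz_j(s_j-1)\Big\|_p^2\le\frac{C_p}N\sum_{q\ne0}\frac{|\hat z(q)|^2}{\kappa_d(q)}\le C_p\sum_j|z_j|^2 .
\]
(b) For $l\le N$, we have $\|A_{jl}-1\|_p^2+\E\phi(A_{jl})\le C_p(\log2l+l/d)/l^2$.\\
(c) If $\dd f=\sum_{l\le d+1}\sum_j\theta_{jl}\,\dd\log A_{jl}$, then $\|f-\E f\|_2\le C\sqrt N\sum_ll^{-1/2}\max_j\|\theta_{jl}\|_2$.
\end{lemma}

\begin{proof}
The Hessian of $\Phi_l$ is $\mathcal E_l=\sum_j(\dd\log A_{jl})^2$. Hence $\nabla^2H\ge\beta\sum_{l\le d}\mathcal E_l$.

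(a) We may take $z$ real with zero sum. Write $A_{jl}=(\Pi_ls)_j$, so that $\kappa_d$ is the symbol of $\sum_{l\le d}\Pi_l^*\Pi_l$. With $\eta_{jl}=(\Pi_l\kappa_d^{-1}z)_j$,
\[
\sum_jz_j\,\dd s_j=\sum_{l\le d}\sum_j\eta_{jl}A_{jl}\,\dd\log A_{jl}.
\]
By fact 1), the variance is at most $\beta^{-1}\sum\eta_{jl}^2\E A_{jl}^2\le C\,z\cdot\kappa_d^{-1}z$. Fact 2) gives the other moments.

(b) Apply (a) to an interval of length $l$, and use
\[
\frac1N\sum_{q\ne0}\min(l^2,q^{-2})\,(|q|+1/d)\le C(\log2l+l/d).
\]
For the second term, use $\phi(A)\le C(A-1)^2(1+|\log A|)$ and fact 3).

(c) For $0<r<l$, the form $\dd\log A_{jl}$ is a convex combination of $\dd\log A_{jr}$ and $\dd\log A_{j+r,l-r}$. Therefore $\mathcal E_l\le\mathcal E_r+\mathcal E_{l-r}$. Summing over $r$ gives $(l-1)\mathcal E_l\le2\sum_{r<l}\mathcal E_r$. Thus $\mathcal E_l\le(C/l)\nabla^2H$ for $l\le d+1$, and
$|\sum_j\theta_{jl}\dd\log A_{jl}|_*^2\le(C/l)\sum_j|\theta_{jl}|^2$. Fact 1) and the triangle inequality complete the proof.
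\end{proof}

\section{A Block of Levels: Ground State}
\label{s4}

If all levels outside a block are frozen, the levels of the block feel a potential which depends on their label. We therefore consider $M$ levels $a<x_1<\dots<x_M<b$ in a bounded interval, with range $1\le d<M$ and energy
\begin{equation}\label{WB}
W=-{\sum_{j<k}}'\log(x_k-x_j)+\sum_jV_j(x_j).
\end{equation}
We call the block \textit{admissible} if the functions $V_j$, $V_1+\log(x-a)$ and $V_M+\log(b-x)$ are convex and $C^1$ on $(a,b)$, and
\begin{equation}\label{adm}
0\le V_{j+1}'(x)-V_j'(x)\le\frac1{x-a}+\frac1{b-x}.
\end{equation}
No bound on the size of the potentials is assumed.

Let $\bx$ minimize $W-\beta^{-1}\sum_{j<M}\log(x_{j+1}-x_j)$. The minimum is interior, since this function diverges at the boundary. The extra term accounts for the thermal pressure. Put $g_j=\bx_{j+1}-\bx_j$ and $f_j=V_j'(\bx_j)$. With $w_1=1+1/\beta$ and $w_l=1$ for $l>1$, the force balance reads
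\begin{equation}\label{force}
f_j=\sum_{0<|k-j|\le d}\frac{w_{|k-j|}}{\bx_j-\bx_k}.
\end{equation}
By convexity and Eq.~\eqref{adm}, $f_{j+1}\ge f_j$. This monotonicity forces the spacings $g_j$ to vary slowly. Define
\[
h_j=\sum_{j<k\le j+d,\ k<M}\frac{w_{k-j}\,(g_j-g_k)^2}{(\bx_k-\bx_j)(\bx_{k+1}-\bx_{j+1})},\qquad
\mathcal B=\sum_{j<M}\big[g_j(f_{j+1}-f_j)+h_j\big].
\]

\begin{lemma}\label{L2}
For every admissible block,
\begin{equation}\label{slow}
\sum_j\log^2\frac{g_{j+1}}{g_j}\le\mathcal B\le C\sqrt{M\log M}.
\end{equation}
Moreover, for $1\le r\le M-j$,
\begin{equation}\label{far}
\sum_{k\le M:\ r\le k-j\le d}\frac{g_j^2}{(\bx_k-\bx_j)^2}\le4h_j+\frac{3g_j}{\bx_{j+r}-\bx_j}.
\end{equation}
\end{lemma}

\begin{proof}
We begin with Eq.~\eqref{far}. If $k<M$ and $g_k\le g_j/2$, then $\bx_{k+1}-\bx_{j+1}\le\bx_k-\bx_j$ and $g_j^2\le4(g_j-g_k)^2$. Such $k$ contribute at most $4h_j$. The remaining points $\bx_k$ are at least $g_j/2$ apart. With $\rho=(\bx_{j+r}-\bx_j)/g_j\ge1$, they contribute at most $\sum_{i\ge0}(\rho+i/2)^{-2}\le3/\rho$.

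Next, subtract Eq.~\eqref{force} for $j$ from the same equation for $j+1$, matching $k$ with $k+1$. The matched terms are
\[
\frac1{\bx_{j+1}-\bx_{k+1}}-\frac1{\bx_j-\bx_k}=\frac{g_k-g_j}{(\bx_k-\bx_j)(\bx_{k+1}-\bx_{j+1})}.
\]
The unmatched terms involve $\bx_1$ or $\bx_M$. Multiplying by $g_j$, summing and symmetrizing, we obtain
\begin{equation}\label{shift}
\mathcal B=\sum_{j=1}^d\frac{w_j\,g_j}{\bx_{j+1}-\bx_1}+\sum_{j=M-d}^{M-1}\frac{w_{M-j}\,g_j}{\bx_M-\bx_j}.
\end{equation}
Each term is bounded, so $\mathcal B\le CM$.

To improve this, put $b_j=g_j/(\bx_M-\bx_j)$ for $j\ge M-d$. Eq.~\eqref{far} with $r=1$ gives $(M-j)b_j^2\le4h_j+3$. Hence $\sum(M-j)b_j^2\le CM$, and $\sum b_j\le C\sqrt{M\log M}$ by the Cauchy--Schwarz inequality. The first sum in Eq.~\eqref{shift} is bounded in the same way after a reflection, which preserves admissibility and $\mathcal B$. Finally, $h_j\ge(g_j-g_{j+1})^2/(g_jg_{j+1})\ge\log^2(g_{j+1}/g_j)$ for $j\le M-2$.
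\end{proof}

\section{A Block of Levels: Fluctuations}
\label{s5}

We now give the block the jpd proportional to $e^{-\beta W}$, and unfold by the ground state: $t_j=(x_{j+1}-x_j)/g_j$.

\begin{proposition}\label{P}
Take any sequence of admissible blocks with $M\to\infty$ and ranges tending to $d\in\{1,2,\dots,\infty\}$. Let $F\in C_c^2((0,\infty)^n)$. For all sufficiently large $K$, with $L=\min(d,\lfloor K^{1/3}\rfloor)$,
\begin{equation}\label{block}
\limsup_{M\to\infty}\ \E\Big|\frac1M\sum_{j\le M-n}F(t_j,\dots,t_{j+n-1})-\E_{\mu_{K,L}}F\Big|\le C_FK^{-1/6}\log K .
\end{equation}
\end{proposition}

The proof compares lower and upper bounds on the free energy. We keep $K$ fixed, with $K\ge d^3$ if $d$ is finite. The terms $o(M)$ may depend on $K$, but the constants $C$ do not.

\subsection{Preliminary Bounds}

Put $u_j=x_j-\bx_j$, $T_{jk}=(x_k-x_j)/(\bx_k-\bx_j)$, and $R_j(x)=V_j(x)-V_j(\bx_j)-f_j(x-\bx_j)\ge0$. By Eq.~\eqref{force},
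\begin{equation}\label{G}
\mathcal G:=\beta\big(W(x)-W(\bx)\big)=\sum_{j=1}^{M-1}(t_j-1)+\beta{\sum_{j<k}}'\phi(T_{jk})+\beta\sum_jR_j(x_j).
\end{equation}
Convexity gives $\mathcal G(\bx+u/2)\le\mathcal G(\bx+u)/2$. A change of variables then yields $\E e^{\mathcal G/2}\le2^M$. Therefore
\begin{equation}\label{apr}
\E\Big[\sum t_j+{\sum}'\phi(T_{jk})+\sum R_j(x_j)\Big]\le CM.
\end{equation}

Let $g_*=\max g_j$ and $t_0=u_1/g_*$. We claim that
\begin{equation}\label{t0}
\E|t_0|\le CM^2.
\end{equation}
First, $\E|u_M-u_1|\le CMg_*$ by Eq.~\eqref{apr}. Suppose that $\bx_1-a\le2Mg_*$. Then the claim follows from $R_1(x)\ge\phi((x-a)/(\bx_1-a))$ and $|t-1|\le2\phi(t)+1$. The case $b-\bx_M\le2Mg_*$ is symmetric.

In the remaining case, Eq.~\eqref{adm} gives $V_M'-V_1'\le1/g_*$ on $[\bx_1,\bx_M]$. Eq.~\eqref{force} gives $f_1\le-1/g_*$ and $f_M\ge1/g_*$. Thus $V_1'(\bx_M)\ge0\ge V_M'(\bx_1)$. It follows that $R_1(x)\ge(x-\bx_M)_+/g_*$ and $R_M(x)\ge(\bx_1-x)_+/g_*$. Hence $\E(u_1)_++\E(u_M)_-\le CMg_*$, which proves Eq.~\eqref{t0}.

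Divide the spacings into consecutive \textit{cells} of $K$ spacings. By averaging over the $K$ possible offsets, we may assume that
\begin{equation}\label{ends}
\sum_{j\ \text{within $L$ of a cell end}}\E\phi(t_j)\le CML/K.
\end{equation}
Call a cell \textit{good} if all $g_i$ with $i$ within $K^3$ of the cell exist and agree up to a factor $1+\delta$. Eq.~\eqref{slow} gives $\sum|\log(g_{j+1}/g_j)|=o(M)$. We can therefore let $\delta=\delta_M\to0$ so slowly that all but $o(M)$ spacings lie in good cells. Let $\mathcal N\le M/K$ be the number of good cells. We will often use
\begin{equation}\label{pert}
\phi((1+\epsilon)t)\le\phi(t)+2|\epsilon|(1+t),\qquad|\epsilon|\le1/2.
\end{equation}

Our reference law on a cell is
\[
\nu(\dd t)=Z_\nu^{-1}e^{-H_\nu}\dd t,\qquad H_\nu=\sum_{j=1}^K(t_j-1)+\beta\sum_{l\le L}\Phi_l(t),\qquad t\in(0,\infty)^K,
\]
with labels modulo $K$. Write $t=\lambda s$ with $\sum s_j=K$. Then $\Phi_l(t)=\Phi_l(s)+K\phi(\lambda)$, and the Jacobian is $K\lambda^{K-1}$. Thus $s$ has law $\mu_{K,L}$, and $\lambda$ is an independent gamma variable with mean $1$ and variance at most $1/K$. Also,
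\begin{equation}\label{Znu}
Z_\nu=Z_{K,L}\,K\int_0^\infty e^{-K(\beta L+1)\phi(\lambda)}\frac{\dd\lambda}\lambda\le eKZ_{K,L}.
\end{equation}

\subsection{Lower Bound on the Free Energy}

Let $Z=\int e^{-\mathcal G}\dd t_0\cdots\dd t_{M-1}$, and let $\mathcal S$ denote differential entropy. By subadditivity of $\mathcal S$,
\[
-\log Z=\E\mathcal G-\mathcal S(t_0,\dots,t_{M-1})\ge\E\mathcal G-\mathcal S(t_0)-\sum_{I\ \rm good}\mathcal S(t_I)-\sum_{j\ \rm other}\mathcal S(t_j).
\]
Eq.~\eqref{t0} gives $\mathcal S(t_0)\le C\log M$. Each of the $o(M)$ other spacings satisfies $\E(t_j-1)-\mathcal S(t_j)\ge-1$.

In Eq.~\eqref{G}, we discard the $R_j$, and keep only the pairs with $k-j\le L$ inside one good cell. For these pairs, $T_{jk}=(1+O(\delta))A_{j,k-j}(t)$. By Eqs.~\eqref{apr} and \eqref{pert}, replacing $T$ by $A$ costs $o(M)$.

To form $H_\nu(t_I)$, we must add the terms which wrap around the cell. By convexity of $\phi$, their total mean is at most $\beta L$ times the sum in Eq.~\eqref{ends}. Let $\Ent_I=\E H_\nu(t_I)-\mathcal S(t_I)+\log Z_\nu$ be the relative entropy of the law of $t_I$ with respect to $\nu$. We have shown that
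\begin{equation}\label{low}
-\log Z\ge\sum_{I\ \rm good}\Ent_I-\mathcal N\log Z_\nu-CML^2/K-o(M).
\end{equation}

\subsection{Upper Bound on the Free Energy}

For any trial law, $-\log Z\le\E\mathcal G-\mathcal S$. In this subsection, $\E$ and $\mathcal S$ refer to the following trial law.

Call a level \textit{inner} if its two adjacent spacings belong to the same good cell. Let $\eta=K^{-4}$, and let $\hat g_j$ be the smallest ground-state spacing adjacent to $\bx_j$. For the levels which are not inner, take $u_j$ independent and uniform on $[0,\eta\hat g_j]$, except that $u_M$ is uniform on $[-\eta\hat g_M,0]$. This fixes the length $K\ell_I$ of each good cell. Fill the cell with the spacings $\ell_Is_j$, where $s$ is an independent sample of $\mu_{K,L}$.

All levels stay ordered and lie in $[\bx_1,\bx_M]$. In good cells, $t_j=(1+O(\eta+\delta))s_j$. Elsewhere, $t_j=1+O(\eta)$. In particular $\E\phi(t_j)\le C$, and by convexity $\E\phi(T_{jk})\le C$ for every pair. We estimate the contributions in turn.

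\medskip
\noindent 1) \textit{Entropy.} In the variables $x$, the entropy is
\[
\sum_{j\ \text{not inner}}\log(\eta\hat g_j)+\sum_{I\ \rm good}\big[\mathcal S(s)+(K-1)\E\log\ell_I\big].
\]
To pass to the variables $t$, we subtract $\log g_*+\sum\log g_j$. There are $M/K+o(M)$ levels which are not inner. Also $\ell_I=(1+O(\eta+\delta))g_j$ in a good cell, and $\log g_j$ has total variation $o(M)$. Hence $\mathcal S\ge\mathcal N\mathcal S(s)-CMK^{-1}\log K-o(M)$.

\medskip
\noindent 2) \textit{One-body terms.} We have $\sum(t_j-1)=O(M(\eta+\delta))$. If $\bx_i\le x_j\le\bx_k$ with $i\le j\le k$, then Eq.~\eqref{adm} gives $f_i\le V_j'(x_j)\le f_k$. Thus $R_j(x_j)\le|u_j|(f_k-f_i)$. For an inner level, $|u_j|\le3K\hat g_j$, and we can take $i=j-K-1$, $k=j+K+1$. Any other level moves within one adjacent spacing. Therefore
\[
\sum_jR_j(x_j)\le CK^2\sum_ig_i(f_{i+1}-f_i)\le CK^2\mathcal B=o(M).
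\]

\noindent 3) \textit{Pairs with $k-j\le L$.} Those inside a good cell contribute at most $\beta\sum_{l\le L}\E\Phi_l(s)+CK^2(\eta+\delta)$ per cell. Note that $\beta\sum_{l\le L}\E\Phi_l(s)-\mathcal S(s)=-\log Z_{K,L}$. There are at most $ML^2/K+o(M)$ other such pairs, each of bounded mean energy.

If $d$ is finite, there are no further pairs. In the next two steps, $d=\infty$ and $L=\lfloor K^{1/3}\rfloor$.

\medskip
\noindent 4) \textit{Pairs with $L<k-j\le K^3$.} Only $o(M)$ of them span a spacing outside the good cells. By Lemma~\ref{L1}(b), those inside one good cell contribute at most
\[
CK\sum_{L<l\le K}\frac{\log2l+l/L}{l^2}+CK^2(\eta+\delta)\le CK^{2/3}\log K+o(1)
\]
per cell.

For a remaining pair, with $k-j=l$, cut the interval $[j,k]$ at the cell ends. Then $T_{jk}$ is a convex combination of the ratios $T$ of the pieces. A piece of $r$ spacings has weight at most $2r/l$, and its mean energy is at most $\E\phi(A_{1r}(s))+C(\eta+\delta)$. For a complete cell, $A_{1K}(s)=1$. Given a cell, $l$ and $r<K$, at most two pairs have a piece of length $r$ in that cell. The contribution per cell is therefore at most
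\[
C\sum_{l\le K^3}\frac1l\sum_{r<K}\Big(\frac{\log2r}r+\frac1L\Big)+CK^4(\eta+\delta)\le CK^{2/3}\log K+o(1).
\]

\noindent 5) \textit{Pairs with $k-j>K^3$.} Here $|u_j|,|u_k|\le(\bx_k-\bx_j)/4$. For an inner level this follows from the definition of a good cell, and otherwise from $\eta\le1/4$. Thus
\[
\phi(T_{jk})\le(T_{jk}-1)^2\le CK^2\,\frac{g_j^2+g_{k-1}^2}{(\bx_k-\bx_j)^2}.
\]
Apply Eq.~\eqref{far} and its reflection with $r=K^3$. The last term of Eq.~\eqref{far} is at most $6/K^3$ in good cells, and at most $3$ elsewhere. The total is at most $CK^2(\mathcal B+M/K^3+o(M))\le CM/K+o(M)$.

\medskip
Collecting these estimates, we find
\begin{equation}\label{up}
-\log Z\le-\mathcal N\log Z_{K,L}+CMK^{-1/3}\log K+o(M).
\end{equation}

\subsection{From Entropy to Spacing Statistics}

We return to the jpd of the block. Eqs.~\eqref{Znu}, \eqref{low} and \eqref{up} give
\begin{equation}\label{ent}
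\sum_{I\ \rm good}\Ent_I\le CMK^{-1/3}\log K+o(M).
\end{equation}
Let $\mathbf F=\sum_{j\bmod K}[F(t_j,\dots,t_{j+n-1})-\E_\nu F]$. Since $F$ has compact support, $|t_j\partial_j\mathbf F|\le C_F$ and $\pm\nabla^2\mathbf F\le C_F\sum(\dd\log t_j)^2$. For $|\alpha|\le c_F$, the Hessian of $H_\nu-\alpha\mathbf F$ is thus at least $(\beta/2)\sum(\dd\log t_j)^2$.

By the Brascamp--Lieb inequality, $\mathbf F$ has variance at most $C_FK$ under each of these tilted laws. Integrating twice in $\alpha$ gives $\log\E_\nu e^{\alpha\mathbf F}\le C_FK\alpha^2$. For $0<\alpha\le c_F$, the entropy inequality now yields
\[
\alpha\,\E|\mathbf F(t_I)|\le\Ent_I+\log\E_\nu e^{\alpha|\mathbf F|}\le\Ent_I+\log2+C_FK\alpha^2 .
\]
Take $\alpha=K^{-1/6}$, sum over good cells, and use Eq.~\eqref{ent}. The terms which cross a cell end contribute $C_F/K$ to the average. Also $|\E_\nu F-\E_{\mu_{K,L}}F|\le C_FK^{-1/2}$, since $\Var\lambda\le1/K$. This proves Proposition~\ref{P}. \qed

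\section{Universality for Linear and Circular Ensembles}
\label{s6}

\subsection{The Limiting Laws}

Admissible blocks exist, e.g., $V_j=-\log(x(1-x))$ on $(0,1)$. The empirical average in Eq.~\eqref{block} does not involve $K$. Hence $\E_{\mu_{K,L}}F$ is a Cauchy sequence in $K$. The marginals of $\mu_{K,L}$ are tight in $(0,\infty)$, by facts 2) and 3) of Sec.~\ref{s3}. We can therefore define
\begin{equation}\label{mud}
\mu_d=\lim_{K\to\infty}\mu_{K,\min(d,\lfloor K^{1/3}\rfloor)},\qquad d\in\{1,2,\dots,\infty\}.
\end{equation}
All finite-dimensional laws and moments converge. By Lemma~\ref{L1}(a), $\sigma_d^2(n-1)\le Cn$. Thus the mean of $n$ spacings tends to $1$ in probability, and the laws of $\tau$ for all $n$ determine $\mu_d$.

By Proposition~\ref{P}, the empirical law of $(t_j,\dots,t_{j+n-1})$ converges in probability to the marginal of $\mu_d$. The convergence is vague, and hence weak, because the limit has mass one on $(0,\infty)^n$. The vector $\tau_j$ is obtained by normalizing $(g_it_i)_{j\le i<j+n}$. Here $g_i/g_j\to1$, apart from $o(M)$ values of $j$.

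The sequence of blocks was arbitrary, so we have the following uniform statement. Given $d$, a continuous $F$ and $\epsilon>0$, there is $M$ such that every admissible block of $M$ levels with range $\min(d,M-1)$ satisfies
\begin{equation}\label{unif}
\E\Big|\frac1{M-n}\sum_{j\le M-n}F(\tau_j)-\E_{\mu_d}F(\tau)\Big|\le\epsilon .
\end{equation}

\subsection{Proof of Theorem~\ref{T1}}

Fix $\epsilon$ and this $M$. Up to an error $O(M/m_N)$, the left side of Eq.~\eqref{univ} is the mean of the block averages over the blocks $x_{i+1},\dots,x_{i+M}$, with $i\in\mathcal J_N$ and $i+M<N$.

Consider one such block, and shift the labels so that $i=0$. Condition on all other levels, and put $a=x_0$, $b=x_{M+1}$. Replace $V_N$ on $[a,b]$ by a convex $C^1$ function $\tilde V$ at distance at most $\df(V_N,[a,b])+1/N$. For large $N$, the range within the block is $\min(d,M-1)$.

In the linear case, the conditional energy then has the form of Eq.~\eqref{WB}, with
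\[
V_j(x)=\tilde V(x)-\sum_{k\ \text{frozen},\ |k-j|\le d_N}\log|x-x_k|.
\]
Each term is convex on $(a,b)$. The sum includes $k=0$ for $j=1$, and $k=M+1$ for $j=M$. On passing from $j$ to $j+1$, the partner $j-d_N$ is lost and the partner $j+d_N+1$ is gained. Thus
\begin{equation}\label{diff}
V_{j+1}'(x)-V_j'(x)=\frac1{x-x_{j-d_N}}+\frac1{x_{j+d_N+1}-x},
\end{equation}
where a term is omitted unless its label is that of a frozen level. This gives Eq.~\eqref{adm}. The block is admissible for \textit{every} position of the frozen levels.

In the circular case, the arcs $x_{i+2M}-x_{i-M}$, in the original labels, have total length at most $6\pi M$. For a uniformly chosen block, $x_{2M}-x_{-M}$ therefore tends to zero in probability. We may assume that it is less than $\pi$. Inside the block, we replace $\log\sin(y/2)$ by $\log(y/2)$, with total error $O(M^2(b-a)^2)$. We keep the sines for the frozen levels. The second derivative of $-\log\sin(y/2)$ is at least $y^{-2}$, so the convexity conditions hold.

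If all pairs interact, then $V_{j+1}=V_j$. Otherwise Eq.~\eqref{diff} holds with each $1/y$ replaced by $\frac12\cot(y/2)\le1/y$. If both terms are present, their sum is nonnegative, because the two arcs add up to at most $2\pi$. If only one is present, then $d_N<M$. Its arc is then shorter than $\pi$, and the term is positive. The block is again admissible.

By Eq.~\eqref{C}, the replacements made above change the conditional law of a uniformly chosen block by an amount which tends to zero in total variation, in probability. Eq.~\eqref{unif} then bounds the upper limit of the $L^1$ error in Eq.~\eqref{univ} by $\epsilon$. This proves Eq.~\eqref{univ}.

To identify $\mu_\infty$, apply this result to Dyson's circular ensemble. Its spacings, listed from a uniformly chosen level and scaled to mean one, have a log-concave jpd whose energy has Hessian at least $\beta\mathcal E_1$. Hence $\Var(s_1+\dots+s_n)\le Cn$, uniformly in $N$. For large $n$, local unfolding thus agrees with the usual one, and the spacing laws converge to $\mu_\infty$.

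Finally, Theorem~\ref{T2}, proved below from Eq.~\eqref{mud}, gives $\sigma_d^2(n-1)/n\to1/(\beta d+1)$, with limit $0$ for $d=\infty$. The laws $\mu_d$ are therefore distinct. If $d_N\not\to\infty$, then $d_N$ is constant along a subsequence, and the limit there is not classical. \qed

\subsection{Proof of Corollary~\ref{Cor}}

In case (a), the defect vanishes. In cases (b) and (c), comparison with a tangent line bounds the defect on an interval of length $\ell$ by $CN\ell$ times the oscillation of $U'$ there. It suffices to show that $x_j$ and $N(x_{j+M}-x_j)$ are tight, for uniform $j$. The intervals $[x_j,x_{j+M}]$ contained in $[-R,R]$ have total length at most $2RM$. Thus we only need tightness of $x_j$, which is automatic on the circle.

On the line, we may assume $U\ge0$. Add a constant to $W$ so that each logarithm becomes $\log[N(x_k-x_j)/(k-j)]$. With $\theta_j=\arctan x_j$, we have $x_k-x_j\le(\theta_k-\theta_j)\sqrt{(1+x_j^2)(1+x_k^2)}$. Using $\log y\le y$, we get
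\[
\sum_j\log\frac{N(x_{j+l}-x_j)}l\le\pi N+\sum_j\log(1+x_j^2).
\]
Since $c_N\ge c\,d_N$, it follows that $W\ge\frac12c_N\sum U(x_j)-Cc_NN$. On the cube $|x_j-j/N|\le1/(4N)$, we have $W\le Cc_NN$. Hence
\[
\E\exp\Big(\frac{\beta c_N}4\sum_jU(x_j)\Big)\le e^{Cc_NN}\,\frac{(2N)^N}{N!}\Big(\int e^{-\beta c_NU/4}\Big)^N\le e^{C'c_NN}.
\]
Jensen's inequality gives $\E\sum U(x_j)\le CN$, which implies tightness. \qed

\section{Power Spectrum of the Spacings}
\label{s7}

By Lemma~\ref{L1}(a), $\mu_d$ has a bounded spectral density $P_d$, defined by
\[
\mathrm{Cov}_{\mu_d}(s_0,s_j)=\frac1{2\pi}\int_{-\pi}^\pi P_d(q)e^{iqj}\,\dd q .
\]
Put $\xi=\beta d+1$, $\Lambda=\log2d$ and $\Omega_d=1+\beta\kappa_d$.

\begin{lemma}\label{L3}
For finite $d$ and $d\le d'\le\infty$,
\begin{equation}\label{spec}
\|P_d-P_{d'}\|_{L^2}\le C\sqrt{\Lambda/d},\qquad
\Big|P_d(q)-\frac1{\Omega_d(q)}\Big|\le Cq^2\Lambda^3\quad\text{for a.e. }q.
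\end{equation}
\end{lemma}

\begin{proof}
Let $Q=\sum_{j,r}z_r(s_j-1)(s_{j+r}-1)$, where $z$ is finitely supported, $\sum z_r^2=1$, and $N$ is large. Under $\mu_{N,d+\vartheta}$, Lemma~\ref{L1}(a) and (c) give $\Var Q\le CN$. Since $\dd\Phi_l=\sum_j(A_{jl}-1)\dd\log A_{jl}$, parts (b) and (c) give $\Var\Phi_{d+1}\le CN\Lambda/d^3$. Therefore
\[
\big|\partial_\vartheta\E Q\big|=\beta\,|\mathrm{Cov}(Q,\Phi_{d+1})|\le CN\sqrt\Lambda\,d^{-3/2}.
\]
Sum over the ranges from $d$ to $\min(d',\lfloor N^{1/3}\rfloor)$, divide by $N$, and let $N\to\infty$. The supremum over $z$ gives the first estimate.

For the second, we work under $\mu_{N,d}$ with $q\ne0$. Put $Y=\sum_je^{iqj}s_j$, $P=\E|Y|^2/N$ and $\Omega=\Omega_d(q)$. The vector field
\[
X=\sum_j(e^{iqj}-Y/N)\,s_j\,\partial_j
\]
is tangent to the simplex and to its faces, and has divergence $-Y$ there. Integration by parts gives $\E[Xf]=\E[Gf]$, with $G=XH+Y$.

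For $l\le d$ and $0\le r<l$, put $c_l=(l-1)/2$, $e_r=e^{iq(r-c_l)}-D_l$ and $p_r=s_{j+r}/(lA_{jl})$. Then $\sum e_r=0$ and $\sum p_r=1$. Define
\[
v_{jl}=\sum_re_rp_r,\qquad B_{jl}=\sum_re^{iq(j+r)}p_r=e^{iq(j+c_l)}(D_l+v_{jl}).
\]
Since $X\log A_{jl}=B_{jl}-Y/N$, we have $G=\xi Y-\beta\sum_{j,l}B_{jl}$. The product $v_{jl}A_{jl}=l^{-1}\sum_re_r(s_{j+r}-1)$ is linear, and $\sum_je^{iq(j+c_l)}v_{jl}A_{jl}=(1-D_l^2)Y$. Hence
\[
G=\Omega Y+\Theta,\qquad\Theta=\beta\sum_{j,l}e^{iq(j+c_l)}v_{jl}(A_{jl}-1).
\]
Direct differentiation gives $X\bar Y=N-|Y|^2/N$ and $X\bar B_{jl}=1-|B_{jl}|^2$. Taking $f=\bar Y$ and $f=\bar G$, we obtain
\[
\E[G\bar Y]=N-P,\qquad \E|G|^2=N\Omega-\xi P+\beta N\Gamma,
\]
where $\Gamma=\sum_{l\le d}\big(2D_l\operatorname{Re}\E v_{0l}+\E|v_{0l}|^2\big)$. Expanding $\E|G-\Omega Y|^2$ yields the exact identity
\begin{equation}\label{exact}
\Omega^2P-\Omega=\frac{\E|\Theta|^2}N-\beta\Gamma+\frac{(\xi-2\Omega)P}N.
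\end{equation}

We estimate the right side, omitting the subscripts $j,l$. Let $\epsilon_l=\min(1,|q|l)$. Then $|e_r|,|v|\le C\epsilon_l$ and $|\operatorname{Re}v|\le C\epsilon_l^2$. Lemma~\ref{L1}(b) gives $\|A-1\|_p\le C_p\sqrt{\log2l}/l$.

Lemma~\ref{L1}(a) gives $\|vA\|_2\le Cl^{-1/2}$. Summation by parts, with $|e_{r+1}-e_r|\le|q|$, gives $\|vA\|_2\le C|q|\sqrt\Lambda$. As $v=vA+v(1-A)$ and $\E[vA]=0$, we find
\[
\|v\|_2+\|vA\|_2\le C\min\big(l^{-1/2},|q|\sqrt\Lambda\big),\qquad|\operatorname{Re}\E v|\le C\epsilon_l^2\sqrt\Lambda/l .
\]
Thus $|\Gamma|\le C\Lambda^{3/2}\min(1,q^2d^2)$.

Next, $\E\Theta=0$ by shift invariance, and
\[
\dd\big[v(A-1)\big]=(A-1)\sum_r(e_r-v)\,p_r\,\dd\log s_{j+r}+vA\,\dd\log A .
\]
The identity $p_r=l^{-1}s_{j+r}(2-A)+p_r(1-A)^2$ and the bound $p_r\le1$ give $\|p_r\|_4\le C/l$. By Lemma~\ref{L1}(c),
\[
\|\Theta\|_2\le C\sqrt{N\Lambda}\sum_{l\le d}\min(1/l,|q|)\le C\sqrt N\,\Lambda^{3/2}\min(1,|q|d).
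\]
Insert these bounds in Eq.~\eqref{exact}, and divide by $\Omega^2\ge cq^{-2}\min(1,q^2d^2)$. This gives $|P-1/\Omega|\le Cq^2\Lambda^3+C_d/N$. The measures $(2\pi/N)\sum_{q\ne0}P\,\delta_q$ converge weakly to $P_d(q)\dd q$, because the covariances converge. The second estimate follows.
\end{proof}

\section{Spacing Variance for Large $d$}
\label{s8}

We now prove Theorem~\ref{T2}. Put $\omega(q)=2\sin^2(q/2)$. Then
\begin{equation}\label{var}
\sigma_d^2(n-1)=\frac1\pi\int_0^\pi(1-\cos nq)\frac{P_d(q)}{\omega(q)}\,\dd q,\qquad
n=\frac1\pi\int_0^\pi\frac{1-\cos nq}{\omega(q)}\,\dd q .
\end{equation}
For $0<q\le\pi$, we have $\kappa_\infty(q)=q(2\pi-q)/(4\omega(q))$. We also have $1-D_l^2\le Cq^2l^2$ and $\kappa_\infty-\kappa_d\le C/(dq^2)$. Together with Eq.~\eqref{kap}, these give
\begin{equation}\label{Om}
\frac1{\Omega_\infty\omega}=\frac2{\beta\pi q}+O(1),\qquad
0\le\frac1{\Omega_d}-\frac1{\Omega_\infty}\le\frac Cd,\qquad
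0\le\frac1{\Omega_d}-\frac1\xi\le Cdq^2\ \ (q\le1/d).
\end{equation}

Let $\Delta_d=(P_d-1/\Omega_d)/\omega$, and take $d\le d'\le2d$. For $q\le d^{-1/5}$, use the second estimate of Lemma~\ref{L3}. For $q>d^{-1/5}$, use the first estimate, Eq.~\eqref{Om} and the Cauchy--Schwarz inequality. We obtain
\[
\|\Delta_d-\Delta_{d'}\|_{L^1}\le C\Lambda^3d^{-1/5}+Cd^{3/10}\sqrt{\Lambda/d}\le C\Lambda^3d^{-1/5}.
\]
This is summable over dyadic $d$, so $\Delta_d$ converges in $L^1$. The limit is $\Delta_\infty$, because $P_d\to P_\infty$ in $L^2$.

It follows that $(P_d-1/\xi)/\omega$, for finite $d$, and $P_\infty/\omega-2/(\beta\pi q)$ are integrable. The limits $\gamma(\beta,d)$ and $v_\beta$ now exist by the Riemann--Lebesgue lemma and the formula
\begin{equation}\label{cin}
\int_0^1\frac{1-\cos tz}z\,\dd z=\log t+\gamma_E+o(1),\qquad t\to\infty .
\end{equation}

Next, put $q=z/d$ in Eq.~\eqref{var}. With an error at most $\|\Delta_d-\Delta_\infty\|_{L^1}$,
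\[
\sigma_d^2(n-1)-\sigma_\infty^2(n-1)-\frac n\xi\quad\text{equals}\quad\frac1\pi\int_0^\infty\Big(1-\cos\frac{nz}d\Big)\psi_d(z)\,\dd z,
\]
where
\[
\psi_d(z)=\frac{\mathbf 1_{z\le\pi d}}{d\,\omega(z/d)}\Big(\frac1{\Omega_d(z/d)}-\frac1{\Omega_\infty(z/d)}-\frac1\xi\Big).
\]
By convergence of Riemann sums, $\kappa_d(z/d)/d\to\kappa(z)$. Hence $\psi_d\to\psi/\beta$ pointwise. By Eq.~\eqref{Om}, $|\psi_d(z)+2/(\beta\pi z)|\le C$ for $z\le1$, and $|\psi_d(z)|\le C/z^2$ for $z\ge1$. Dominated convergence gives $\|\psi_d-\psi/\beta\|_{L^1}\to0$. This proves Eq.~\eqref{cross}, uniformly in $n$.

Finally, Eq.~\eqref{cin} gives $\Psi(t)=-(2/\pi^2)\log t+\Psi_0+o(1)$ as $t\to\infty$. Letting $n\to\infty$ in Eq.~\eqref{cross}, we obtain Eq.~\eqref{gamma}. \qed

\medskip
The following numerical check is not part of the proof. A rough quadrature gives $\Psi_0\approx-0.45$. For $\beta=1,2,4$, we take $v_\beta$ from the ``$1/6$'' relation between spacing variance and number variance \cite{fmp,trk}. We also replace $\log d$ by $\log(d+1/\beta)$, which changes Eq.~\eqref{gamma} by $o(1)$. At $d=2$, this gives about $0.048$, $0.047$ and $0.033$. The values computed in \cite{I} are $0.056$, $0.045$ and $0.031$.

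\section{Summary and Discussion}
\label{s9}

We have shown that the locally unfolded, label-averaged spacing statistics of FRCG models are determined by $\beta$ and by the limit of the range. This holds on the line and on the circle, whenever the potential is asymptotically convex on the scale of the spacings. Every divergent range gives classical statistics. For the limiting laws with large $d$, the spacing variance departs from the classical one on the scale $n\sim d$, as described by the function $\Psi$.

We close by relating these results to earlier work.\\
1) For fixed $d$, BGS \cite{bgs} and PKP \cite{I} describe the homogeneous limit by a transfer operator, and the slope $1/(\beta d+1)$ is due to them. PKP compute $\gamma(\beta,2)$ for $\beta=1,2,4$, and rely on simulations for $d>2$. Eqs.~\eqref{cross} and \eqref{gamma} supply the large-$d$ behavior for all $\beta$.\\
2) The universality theorems of \cite{bey,ey,ls,ehl} concern gases in which all pairs interact. Some of them give finer conclusions in that case, such as convergence at a fixed label \cite{ey}. They do not cover an interaction truncated by label.\\
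3) Freezing the exterior levels and using convexity goes back to \cite{bey}. Convexity in the spacing variables is exploited in \cite{ehl,boursier}, in the latter through the Brascamp--Lieb inequality. Assiotis \cite{assiotis} identifies Sine$_\beta$ through a sub-extensive relative entropy with respect to a circular ensemble, which is close in spirit to Sec.~\ref{s5}. The additional input here is Lemma~\ref{L2}. Together with the sign in Eq.~\eqref{diff}, it controls a block for arbitrary exterior levels, without a rigidity estimate or a formula for the level density.\\
4) The integration by parts in Sec.~\ref{s7} is a version, in spacing variables, of the loop equation method of \cite{johansson}.

Our results do not determine the level density, and do not address a single prescribed label or energy. These are natural directions for further work on FRCG models.

\begin{thebibliography}{99}
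\bibitem{mehta} M.L. Mehta, \textit{Random Matrices}, 3rd ed. (Academic Press, 2004).
\bibitem{dyson} F.J. Dyson, J. Math. Phys. \textbf{3}, 140 (1962).
\bibitem{bey} P. Bourgade, L. Erd\H{o}s and H.-T. Yau, Duke Math. J. \textbf{163}, 1127 (2014).
\bibitem{ey} L. Erd\H{o}s and H.-T. Yau, J. Eur. Math. Soc. \textbf{17}, 1927 (2015).
\bibitem{ls} T. Lebl\'e and S. Serfaty, Invent. Math. \textbf{210}, 645 (2017).
\bibitem{ehl} M. Erbar, M. Huesmann and T. Lebl\'e, \textit{The one-dimensional log-gas free energy has a unique minimiser}, arXiv:1812.06929.
\bibitem{bgs} E. Bogomolny, U. Gerland and C. Schmit, Eur. Phys. J. B \textbf{19}, 121 (2001).
\bibitem{pkp17} A. Pandey, A. Kumar and S. Puri, Phys. Rev. E \textbf{96}, 052211 (2017).
\bibitem{I} A. Pandey, A. Kumar and S. Puri, \textit{Finite-Range Coulomb Gas Models I}, arXiv:1905.10524.
\bibitem{II} A. Kumar, A. Pandey and S. Puri, \textit{Finite-Range Coulomb Gas Models II}, arXiv:1905.10530.
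\bibitem{ks} R. Killip and M. Stoiciu, Duke Math. J. \textbf{146}, 361 (2009).
\bibitem{vv} B. Valk\'o and B. Vir\'ag, Invent. Math. \textbf{177}, 463 (2009).
\bibitem{nakano} F. Nakano, J. Stat. Phys. \textbf{156}, 66 (2014).
\bibitem{bl} H.J. Brascamp and E.H. Lieb, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{borell} C. Borell, Ark. Mat. \textbf{12}, 239 (1974).
\bibitem{lv} L. Lov\'asz and S. Vempala, Random Struct. Algorithms \textbf{30}, 307 (2007).
\bibitem{fmp} J.B. French, P.A. Mello and A. Pandey, Ann. Phys. (NY) \textbf{113}, 277 (1978).
\bibitem{trk} P. Tian, R. Riser and E. Kanzieper, \textit{On the asymptotic duality of spectral variances in random matrix theory and the ``1/6'' formula}, arXiv:2604.17150.
\bibitem{boursier} J. Boursier, \textit{Optimal local laws and CLT for the circular Riesz gas}, arXiv:2112.05881.
\bibitem{assiotis} T. Assiotis, \textit{Uniqueness for DLR equations of Sine$_\beta$}, arXiv:2609.06832.
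\bibitem{johansson} K. Johansson, Duke Math. J. \textbf{91}, 151 (1998).
\end{thebibliography}

\end{document}
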